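\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{notation}[equation]{Notation}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{physics}[equation]{Physics}
\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\NCFP}{\mathbf{NCFinProb}}
\newcommand{\BR}{\mathbb{B}\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
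\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Concave quantum extensions of classical entropy functors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parzygnat characterized the von~Neumann entropy as an orthogonally affine functor. We determine which classical entropies become possible when orthogonal affinity is replaced by Lieb--Ruskai concavity. A concave functor on finite probability spaces that vanishes on pure states has a quantum extension of the same kind, not necessarily continuous, if and only if its curvature along segments satisfies an integrability condition in every dimension. For concave functors of the form $\sum_i\phi(p_i)-\phi(1)$, with $\phi$ continuous and concave, a single integral decides existence, and an extension can be chosen continuous whenever one exists. In that case we also find, up to a universal factor, the least entropy an extension can assign to a fair bit stored in $n\times n$ matrices, for all $n\ge3$. For the Tsallis entropy of order $0<q<1$ it has order $n^{1-q}$. Some continuous concave entropies do not extend even to a qutrit.
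\end{abstract}

\tableofcontents

\section{Introduction and outline}

In 2020, Parzygnat singled out the von~Neumann entropy $S$ by the way it changes along $*$-homomorphisms~\cite{Pa20}, extending a theorem of Baez, Fritz, and Leinster on the Shannon entropy~\cite{BFL}. He works with the category $\NCFP$ of finite-dimensional $C^*$-algebras with a state, and with the additive group of real numbers regarded as a category $\BR$. A functor $H:\NCFP\to\BR$ amounts to a function $H_\mA$ on the states of each algebra $\mA$, with $H_\CC=0$. Its value on a unital $*$-homomorphism $f:\mB\to\mA$ and a state $\omega$ on $\mA$ is
\[
H_f(\omega)=H_\mA(\omega)-H_\mB(\omega\circ f).
\]
His theorem says that $H_\mA=cS$ for one constant $c\ge0$, provided that every $H_\mA$ is continuous, non-negative, and zero on pure states, and that $H$ is \emph{orthogonally affine}. The last condition asks for equality in
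\begin{equation}\label{eq:concave}
H_f\big(\lambda\omega+(1-\lambda)\xi\big)\ge\lambda H_f(\omega)+(1-\lambda)H_f(\xi),\qquad 0\le\lambda\le1,
\end{equation}
whenever $\omega\perp\xi$ and $(\omega\circ f)\perp(\xi\circ f)$.

For the von~Neumann entropy, the inequality~\eqref{eq:concave} holds for \emph{all} states. This is the concavity theorem of Lieb and Ruskai~\cite{LiRu73}, which is equivalent to strong subadditivity. It appears as~(1.2) in~\cite{Pa20} but is not among the axioms there. Can it take the place of orthogonal affinity? A theorem of Hansen suggests that it can: among the entropies $\tr\phi(\rho)$, with one function $\phi$ on $(0,\infty)$ serving all dimensions, concavity along partial traces on positive definite matrices leaves only $S$, up to normalization~\cite{Ha16}.

Let us call $H$ a \emph{concave functor} if it satisfies~\eqref{eq:concave} for all inputs and every $H_\mA$ vanishes on pure states. No continuity is assumed. The same conditions on commutative algebras define a \emph{classical} concave functor $F$. We call
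\[
\beta_H(n):=H_{\mM_n}\big(\diag(\tfrac12,\tfrac12,0,\dots,0)\big)
\]
the \emph{price of a bit} in the algebra $\mM_n$ of $n\times n$ matrices. If this price always equals the entropy of a classical fair bit, a short argument shows that a concave functor is indeed a multiple of $S$ (Proposition~\ref{prop:rigid}). Our purpose is to find out what happens without that condition. Which classical concave functors are restrictions of quantum ones, and at what price?

Two obstacles have to be dealt with. First, applying the classical formula to the eigenvalues of a density matrix keeps the price constant, so it works only for multiples of the Shannon entropy. An extension of any other entropy must therefore depend on the algebra in which a state lives. Second, different measurements send one segment of quantum states onto a continuum of classical segments. Concavity forces the quantum entropy to bend at least as much as $F$ does on all of them at once.

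It turns out that the second obstacle is the only obstruction. Write $\kappa u=-u''$ for the curvature of a function $u$, interpreted as in Definition~\ref{defn:curvature} when $u$ is not smooth. Let $\Gamma_n(a)$ be the supremum, over all probability vectors $p,q$ of length $n$, of the curvature of $\lambda\mapsto F(\lambda p+(1-\lambda)q)$ at $\lambda=a$.

\begin{theorem}[The entropies that extend (Theorem~\ref{thm:general} in body)]
A classical concave functor $F$ extends to a concave functor on $\NCFP$, not necessarily continuous, if and only if
\[
\int_0^{1/2}a\,\Gamma_n(a)\,da<\infty\qquad\text{for every }n.
\]
This integral is a lower bound for $\beta_H(2n)$ for every concave extension $H$.
\end{theorem}

For entropies of sum form we obtain continuous extensions, together with matching bounds on the price.

\begin{theorem}[The least price of a bit (Theorem~\ref{thm:price} in body)]
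Let $\phi:[0,1]\to\R$ be continuous and concave with $\phi(0)=0$, and suppose that $F(p)=\sum_i\phi(p_i)-\phi(1)$ is a classical concave functor. Set
\[
I(a):=\int_0^a\Big(\sup_{0<s\le r}s^2\kappa\phi(s)\Big)\frac{dr}{r},\qquad 0<a\le1.
\]
Then $F$ has a concave extension if and only if $I(1)<\infty$. Every concave extension $H$ satisfies
\[
\beta_H(n)\ge\tfrac16\,n\,I(1/n)\qquad\text{for all }n\ge3.
\]
If $I(1)<\infty$, there is a continuous concave extension with $\beta_H(n)\le4\,n\,I(1/n)$ for all $n\ge2$.
\end{theorem}

The lower bound assumes nothing about the form of $H$ on non-commutative algebras. The functors that attain it up to a constant satisfy~\eqref{eq:concave} and every hypothesis of Parzygnat's theorem other than orthogonal affinity. They exist whenever $\phi$ is H\"older continuous. So, within that class, imposing~\eqref{eq:concave} on all quantum systems excludes no entropy that satisfies it classically. On the other hand, Example~\ref{ex:noextension} gives a continuous $\phi$ with $I(1)=\infty$.

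Section~\ref{sec:functors} collects the basic properties of concave functors and the lifting lemma behind both lower bounds. Section~\ref{sec:bose} proves a Lieb--Ruskai theorem for mixtures of rescaled Bose--Einstein entropies, evaluated in the trace of the regular representation. These are the building blocks of all our extensions. Section~\ref{sec:extend} proves the two theorems, gives examples, and ends with a comparison to earlier work.

\section{Concave functors on finite-dimensional $C^*$-algebras}
\label{sec:functors}

Algebras are finite-dimensional $C^*$-algebras, and $*$-homomorphisms preserve the unit unless we say that they need not.

\begin{notation}[Blocks and densities]
We write $\mA=\bigoplus_x\mM_{m_x}$ and $\mB=\bigoplus_y\mM_{n_y}$, and call the summands \define{blocks}. The symbol $\tr$ denotes the sum of the un-normalized traces of the blocks, and $\langle X,Y\rangle:=\tr(X^*Y)$. We identify an element $\omega=\tr(\rho\;\cdot\;)$ of the state space $\mS(\mA)$ with its \define{density} $\rho=\bigoplus_x\rho_x$. Thus $\sum_x\tr\rho_x=1$, and the individual $\rho_x$ are not normalized. If $f:\mB\to\mA$ is a $*$-homomorphism with adjoint $f^*$, the density of $\omega\circ f$ is $f^*\rho$. The simplex $\mS(\CC^n)$ is denoted by $\Delta_n$, its vertices by $e_1,\dots,e_n$, and its relative interior by $\Delta_n^\circ$. Finally, $S(\omega):=-\tr(\rho\log\rho)$.
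\end{notation}

Since $\CC$ is an initial algebra, functors $\NCFP\to\BR$ correspond to families $(H_\mA)$ as in the introduction. All of them are fibred in the sense of~\cite{Pa20}, because every morphism of $\BR$ is invertible.

\begin{definition}[Concave functors and their extensions]
A functor $H:\NCFP\to\BR$ is a \define{concave functor} if every $H_f$ is a concave function and every $H_\mA$ vanishes on pure states. It is \define{continuous} if every $H_\mA$ is continuous. A \define{classical concave functor} is defined in the same way using only commutative algebras. If $F$ is the restriction of $H$ to commutative algebras, then $F$ is the \define{classical part} of $H$, and $H$ is a \define{concave extension} of $F$.
\end{definition}

\begin{lemma}[Positivity and invariance]\label{lem:invariance}
Let $H$ be a concave functor or a classical concave functor. Each $H_\mA$ is concave and non-negative, and $H_f=0$ whenever $f$ has a right inverse.
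\end{lemma}

\begin{proof}
Concavity along $\CC\to\mA$ says that $H_\mA$ is concave. It is non-negative because every state is a finite mixture of pure states. If $f\circ g=\mathrm{id}$, then $H_f(\omega)+H_g(\omega\circ f)=0$. Both terms are concave in $\omega$, so $H_f$ is affine. Since $f$ is surjective, it pulls pure states back to pure states. Hence $H_f$ vanishes on pure states, and therefore everywhere.
\end{proof}

In particular, $H$ is invariant under $*$-isomorphisms. The coordinate projections $\CC^n\to\CC^k$ also have right inverses. So a classical concave functor is a symmetric function $F(p)$ of a probability vector that does not change when zeros are appended. On $\Delta_n$ it is bounded by its value at the uniform distribution.

\begin{lemma}[Normalizing on pure states]\label{lem:normalize}
Suppose that functions $G_\mA:\mS(\mA)\to\R$ make $G_\mA-G_\mB\circ f^*$ concave for every $f:\mB\to\mA$. Suppose also that their value on a pure state supported in a block $\mM_m$ is a number $c_m$ depending only on $m$. Then $H_\mA(\rho):=G_\mA(\rho)-\sum_xc_{m_x}\tr\rho_x$ is a concave functor.
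\end{lemma}

\begin{proof}
The subtracted term is affine and agrees with $G_\mA$ on pure states.
\end{proof}

We make no differentiability assumptions, so we need a substitute for the second derivative.

\begin{definition}[Curvature]\label{defn:curvature}
The \define{curvature} of a real function $u$ at an interior point $a$ of its interval of definition is
\[
\kappa u(a):=\limsup_{\varepsilon\downarrow0}\frac{2u(a)-u(a+\varepsilon)-u(a-\varepsilon)}{\varepsilon^2}.
\]
\end{definition}

\begin{lemma}[Standard facts about curvature]\label{lem:curvature}
\leavevmode
\begin{enumerate}
\itemsep0pt
\item If $w-u$ is concave, then $\kappa u\le\kappa w$.
\item If $u$ is continuous and $w$ is $C^2$ on an open interval, and $\kappa u\le-w''$ at every point, then $w-u$ is concave.
\item If $u:[0,1]\to\R$ is concave, then
\[
2u(\tfrac12)-u(0)-u(1)\ge\int_0^1\min(a,1-a)\,\kappa u(a)\,da.
\]
Equality holds if $u$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$.
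\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows by comparing second differences.

For item 2, put $g=u-w$, so that $\kappa g\le0$. If $g$ were not convex, then for small $\delta>0$ the function $g(a)+\delta a^2$ would rise above one of its chords. Subtracting that chord gives a continuous function with an interior maximum. Its curvature is non-negative at the maximum but is at most $-2\delta$ everywhere, a contradiction.

For item 3, the distribution $-u''$ is a positive measure on $(0,1)$. By Lebesgue's differentiation theorem, its absolutely continuous part has density $\kappa u$. The integral of $\min(a,1-a)$ against this measure is $2u(\frac12)-u(0+)-u(1-)$. Finally, concavity gives $u(0)\le u(0+)$ and $u(1)\le u(1-)$.
\end{proof}

\begin{example}[Entropies of sum form]\label{ex:sumform}
Let $\phi:[0,1]\to\R$ be continuous and concave with $\phi(0)=0$, and set $F^\phi(p):=\sum_i\phi(p_i)-\phi(1)$. Adding a linear function to $\phi$ does not change $F^\phi$. We call $\phi$ \define{admissible} if $F^\phi$ is a classical concave functor. In that case, merging $k$ out of $k+1$ points shows that
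\begin{equation}\label{eq:merge}
\phi(a_1)+\dots+\phi(a_k)-\phi(a_1+\dots+a_k)\quad\text{is concave on }\big\{a_i\ge0,\ \textstyle\sum_ia_i\le1\big\}.
\end{equation}
Conversely, the case $k=2$ of~\eqref{eq:merge} implies admissibility, because every map of finite sets is a composite of injections and of maps that merge two points.

There are many admissible functions. Given any non-increasing integrable $b:(0,1)\to[0,\infty)$, put
\begin{equation}\label{eq:phib}
\phi(a):=\int_0^1\min(a,s)\,b(s)\,\frac{ds}{s}.
\end{equation}
Then $\phi$ is continuous and concave, $\phi'$ is locally Lipschitz on $(0,1)$, and $-\phi''(a)=b(a)/a$ wherever $b$ is continuous. Monotonicity of $b$ and the Cauchy--Schwarz inequality give
\[
\frac{b(a_1)}{a_1}v_1^2+\frac{b(a_2)}{a_2}v_2^2\ge\frac{b(a_1+a_2)}{a_1+a_2}(v_1+v_2)^2.
\]
This proves~\eqref{eq:merge} for $k=2$ along interior segments not parallel to a side of the triangle. The other segments follow by continuity. The choice $b=1$ gives the Shannon entropy. The choice $b(a)=qa^{q-1}$, with $0<q<1$, gives the Tsallis entropy $(\sum_ip_i^q-1)/(1-q)$.
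\end{example}

\begin{definition}[The price of a bit]
For a concave functor $H$ and $n\ge2$, set
\[
h_n(\lambda):=H_{\mM_n}\big(\diag(\lambda,1-\lambda,0,\dots,0)\big).
\]
The \define{price of a bit} in $\mM_n$ is $\beta_H(n):=h_n(\frac12)$. For a classical concave functor $F$ and $p,q\in\Delta_n$, set $F_{p,q}(\lambda):=F(\lambda p+(1-\lambda)q)$.
\end{definition}

The function $h_n$ is concave, is symmetric about $\frac12$, and vanishes at $0$ and $1$. So item 3 of Lemma~\ref{lem:curvature} gives
\begin{equation}\label{eq:green}
\beta_H(n)\ge\int_0^{1/2}a\,\kappa h_n(a)\,da.
\end{equation}

\begin{lemma}[Lifting classical segments]\label{lem:lift}
Let $H$ be a concave functor with classical part $F$, and let $p,q\in\Delta_n$. Then $h_{2n}-F_{p,q}$ is concave. If $p$ and $q$ have disjoint supports, then $h_n-F_{p,q}$ is concave.
\end{lemma}

\begin{proof}
If the supports are disjoint, then $\sqrt p=(\sqrt{p_i})_i$ and $\sqrt q$ are orthonormal vectors in $\CC^n$. Their vector states $\omega$ and $\xi$ pull back to $p$ and $q$ along the diagonal inclusion $f:\CC^n\to\mM_n$. By unitary invariance,
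\[
h_n(\lambda)-F_{p,q}(\lambda)=H_f\big(\lambda\omega+(1-\lambda)\xi\big),
\]
which is concave. For general $p$ and $q$, use the vectors $\sqrt p\otimes e_1$ and $\sqrt q\otimes e_2$ and the map $z\mapsto\diag(z)\otimes1$ from $\CC^n$ to $\mM_n\otimes\mM_2$.
\end{proof}

\begin{physics}[One preparation, many measurements]
In a classical system, a mixture of two pure states can only be coarse-grained to a coin. In $\mM_n$, a measurement can spread each of the two states over many outcomes, with arbitrary weights. The best measurement for detecting a small change in $\lambda$ may depend on $\lambda$. Lemma~\ref{lem:lift} compares curvatures point by point, so it allows a different measurement for each $\lambda$. This is how a bounded classical entropy can require an infinite price.
\end{physics}

\begin{proposition}[A constant price forces the von~Neumann entropy]\label{prop:rigid}
Let $H$ be a concave functor with classical part $F$. Then $\beta_H(n)\ge F(\frac12,\frac12)$ for all $n\ge2$. If equality holds for all $n\ge2$, there is a constant $c\ge0$ such that $H_\mA=cS$ for all $\mA$.
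\end{proposition}

\begin{proof}
Put $h(\lambda):=F(\lambda,1-\lambda)$. By Lemma~\ref{lem:lift}, the function $h_n-h$ is concave. It vanishes at $0$ and $1$, so it is non-negative, and it is identically zero if it also vanishes at $\frac12$. Assume that this happens for all $n$.

Let $\omega\perp\xi$ be states on $\mA$. The support of $\omega$ and its complement define a $*$-homomorphism $\CC^2\to\mA$ that pulls these states back to $e_1$ and $e_2$. Left multiplication on the Hilbert space $(\mA,\langle\cdot,\cdot\rangle)$ defines a $*$-homomorphism $\mA\to\mM_{\dim\mA}$. Along it, $\omega$ and $\xi$ are the pullbacks of two orthogonal vector states, given by the square roots of their densities. Applying~\eqref{eq:concave} to both maps gives
\[
h(\lambda)\le H_\mA\big(\lambda\omega+(1-\lambda)\xi\big)-\lambda H_\mA(\omega)-(1-\lambda)H_\mA(\xi)\le h_{\dim\mA}(\lambda)=h(\lambda).
\]
By induction, for mutually orthogonal states $\omega_i$ the difference $H_\mA(\sum_ip_i\omega_i)-\sum_ip_iH_\mA(\omega_i)$ depends only on $p$. Evaluating it on the vertices of a simplex yields
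\begin{equation}\label{eq:grouping}
H_\mA\Big(\sum_ip_i\omega_i\Big)=F(p)+\sum_ip_iH_\mA(\omega_i).
\end{equation}

The rest is Shannon's argument. Let $U_n:=F(\frac1n,\dots,\frac1n)$. Then $U_{mn}=U_m+U_n$ by~\eqref{eq:grouping}, and $U_n\le U_{n+1}$ by concavity and symmetry. Comparing powers of $n$ with powers of $2$ gives $U_n=c\log n$ with $c\ge0$. If $p_i=k_i/n$ with positive integers $k_i$, then~\eqref{eq:grouping} gives $F(p)=U_n-\sum_ip_iU_{k_i}=cS(p)$. A concave function is continuous on each open simplex, so $F=cS$. Now apply~\eqref{eq:grouping} to a spectral decomposition of an arbitrary state.
\end{proof}

\section{Bose functions and the regular trace}
\label{sec:bose}

The trace of left multiplication by $Z$ on $\mA$ is $\sum_xm_x\tr Z_x$. With respect to this \define{regular trace}, the functional $\tr(\rho\;\cdot\;)$ has density
\[
D_\rho:=\bigoplus_x\rho_x/m_x.
\]
In this section we construct concave functors from functions of $D_\rho$. The regular trace is useful here because of the following inequality of Pimsner--Popa type~\cite{PiPo86}, whose constant is $1$ for every $f$.

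\begin{lemma}[Regular densities increase under restriction]\label{lem:PP}
If $f:\mB\to\mA$ is a $*$-homomorphism and $\rho\in\mA$ is positive, then $D_\rho\le f(D_{f^*\rho})$.
\end{lemma}

\begin{proof}
Both sides are linear in $\rho$, so we may take $\rho=\eta\eta^*$ with $\eta\in\CC^{m_x}$ for a single $x$. The inequality is then trivial in the other blocks. Choose a unitary identification $\CC^{m_x}=\bigoplus_y\bigoplus_{i=1}^{c_y}\CC^{n_y}$ in which $f(Y)$ acts as $Y_y$ on each of the $c_y$ copies of $\CC^{n_y}$. Write $\eta=(\eta_{yi})$. Then $\sigma:=f^*\rho$ has blocks $\sigma_y=\sum_i\eta_{yi}\eta_{yi}^*$. For any vector $\zeta=(\zeta_{yi})$, the Cauchy--Schwarz inequality gives
\[
|\langle\eta,\zeta\rangle|^2\le\Big(\sum_{y,i}n_y\Big)\sum_{y,i}\frac{|\langle\eta_{yi},\zeta_{yi}\rangle|^2}{n_y}
\le m_x\sum_{y,i}\frac{\langle\zeta_{yi},\sigma_y\zeta_{yi}\rangle}{n_y}=m_x\langle\zeta,f(D_\sigma)\zeta\rangle.\qedhere
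\]
\end{proof}

\begin{definition}[Bose functions]
A \define{Bose function} is a continuous function $\psi:[0,\infty)\to\R$ with $\psi(0)=0$ that is $C^2$ on $(0,\infty)$ and satisfies
\[
-\psi''(a)=\int_{[0,\infty)}\frac{d\mu(t)}{a+ta^2},\qquad a>0,
\]
for some positive Borel measure $\mu$. For a Bose function $\psi$ and a positive $\rho\in\mA$, set
\[
\Psi_\mA(\rho):=\sum_xm_x\tr\psi(\rho_x/m_x).
\]
\end{definition}

Sums of Bose functions are Bose functions. The unit mass at $t=0$ gives $-a\log a$. The unit mass at $t>0$ gives
\begin{equation}\label{eq:BE}
t^{-1}(1+ta)\log(1+ta)-a\log a,
\end{equation}
which for $t=1$ is the entropy of a thermal bosonic mode with mean occupation $a$.

\begin{proposition}[A Lieb--Ruskai theorem for Bose functions]\label{prop:bose}
For every Bose function $\psi$ and every $*$-homomorphism $f:\mB\to\mA$, the function $\Psi_\mA-\Psi_\mB\circ f^*$ is concave on the positive cone of $\mA$.
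\end{proposition}

\begin{proof}
The element $f^*\rho$ vanishes on the blocks in the kernel of $f$. Since $\psi(0)=0$, we may discard these blocks and assume that $f$ is injective. By continuity, it is enough to compare second derivatives at an invertible $\rho$. Then $\sigma:=f^*\rho$ is invertible as well.

For distinct $a,b>0$ and $t\ge0$, we have
\[
\frac1{a-b}\int_b^a\frac{dz}{z+tz^2}=\frac1{a-b}\log\frac{a+tab}{b+tab}=\int_0^1\frac{d\alpha}{\alpha a+(1-\alpha)b+tab}.
\]
Integrating against $\mu$ gives
\begin{equation}\label{eq:kernel}
k(a,b):=-\frac{\psi'(a)-\psi'(b)}{a-b}=\int\!\!\int_0^1\frac{d\alpha\,d\mu(t)}{\alpha a+(1-\alpha)b+tab}.
\end{equation}
The integral formula also holds for $k(a,a):=-\psi''(a)$.

For $\alpha\in[0,1]$ and $t\ge0$, define a linear operator on the Hilbert space $\mA$ by
\[
T_\rho Z:=\alpha\,\rho Z+(1-\alpha)\,Z\rho+t\,D_\rho Z\rho.
\]
Consider a block $\mM_m$ in a basis where $\rho$ is diagonal, with eigenvalues $a_i$. The $(i,j)$ matrix unit is an eigenvector of $T_\rho$ with eigenvalue $\alpha a_i+(1-\alpha)a_j+ta_ia_j/m$. Thus $T_\rho$ is positive definite. Let $X\in\mA$ be self-adjoint. By the Daleckii--Krein formula~\cite[Section~V.3]{Bh97}, this block contributes $-m^{-1}\sum_{i,j}k(a_i/m,a_j/m)|X_{ij}|^2$ to the second derivative of $\Psi_\mA$ in the direction $X$. So~\eqref{eq:kernel} gives
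\begin{equation}\label{eq:hessian}
-\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}\Psi_\mA(\rho+\varepsilon X)=\int\!\!\int_0^1\langle X,T_\rho^{-1}X\rangle\,d\alpha\,d\mu(t).
\end{equation}

For $Y\in\mB$, Lemma~\ref{lem:PP} implies $f(Y)^*D_\rho f(Y)\le f(Y^*D_\sigma Y)$. Therefore
\begin{align*}
\langle f(Y),T_\rho f(Y)\rangle
&=\alpha\tr\big(\rho f(YY^*)\big)+(1-\alpha)\tr\big(\rho f(Y^*Y)\big)+t\tr\big(\rho f(Y)^*D_\rho f(Y)\big)\\
&\le\alpha\tr(\sigma YY^*)+(1-\alpha)\tr(\sigma Y^*Y)+t\tr(\sigma Y^*D_\sigma Y)\\
&=\langle Y,T_\sigma Y\rangle.
\end{align*}
Restricting the first supremum below to $Z=f(Y)$, we obtain
\begin{align*}
\langle X,T_\rho^{-1}X\rangle&=\sup_{Z\in\mA}\big(2\operatorname{Re}\langle Z,X\rangle-\langle Z,T_\rho Z\rangle\big)\\
&\ge\sup_{Y\in\mB}\big(2\operatorname{Re}\langle Y,f^*X\rangle-\langle Y,T_\sigma Y\rangle\big)=\langle f^*X,T_\sigma^{-1}f^*X\rangle.
\end{align*}
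By~\eqref{eq:hessian} and its analogue on $\mB$, the second derivative of $\Psi_\mA-\Psi_\mB\circ f^*$ is non-positive.
\end{proof}

\begin{example}[The functor of a Bose function]\label{ex:Hpsi}
By Proposition~\ref{prop:bose} and Lemma~\ref{lem:normalize},
\[
H^\psi_\mA(\rho):=\sum_xm_x\Big(\tr\psi(\rho_x/m_x)-\psi(1/m_x)\tr\rho_x\Big)
\]
is a continuous concave functor with classical part $F^\psi$. It is additive in $\psi$, and blocks with $\rho_x=0$ do not contribute to it. Item 3 of Lemma~\ref{lem:curvature} computes its price:
\begin{equation}\label{eq:boseprice}
\beta_{H^\psi}(n)=2n\,\psi\big(\tfrac1{2n}\big)-n\,\psi\big(\tfrac1n\big)=n\int_0^{1/n}\min\big(s,\tfrac1n-s\big)\big(-\psi''(s)\big)\,ds.
\end{equation}
For $n=1$ the same expression equals $F^\psi(\frac12,\frac12)$.

For the function~\eqref{eq:BE}, the expression becomes $\int_0^1\frac{\min(a,1-a)}{a(1+ta/n)}\,da$. This is strictly increasing in $n$, and it lies between $\frac{\log2}{1+t}$ and $\log2$. So $H^\psi$ is not a multiple of $S$, although every price is within a factor $1+t$ of $F^\psi(\frac12,\frac12)$. The equality in Proposition~\ref{prop:rigid} therefore cannot be relaxed by any factor greater than $1$.
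\end{example}

The next lemma shows that there are enough Bose functions for our purposes.

\begin{lemma}[Bose majorants]\label{lem:majorant}
Let $N:(0,\infty)\to[0,\infty)$ be non-decreasing and constant on $[1,\infty)$, with $\int_0^1N(a)\,da/a<\infty$. Let $\widetilde N$ be its least concave majorant. There is a Bose function $\psi$ such that
\[
N(a)\le-a^2\psi''(a)\le2\widetilde N(a)\qquad\text{for all }a>0.
\]
\end{lemma}

\begin{proof}
We first show that $\widetilde N$ satisfies the same integrability condition. The hypothesis gives $N(0+)=0$ and $\sum_{j\ge0}N(2^{-j})<\infty$. Put $\delta_j:=N(2^{-j})-N(2^{-j-1})$. The concave function $\sum_{j\ge0}\delta_j\min(1,2^{j+1}a)$ is at least $N(2^{-k})$ when $a>2^{-k-1}$, so it majorizes $N$. Hence
\[
\int_0^1\widetilde N(a)\,\frac{da}{a}\le\sum_{j\ge0}\delta_j\big(1+(j+1)\log2\big)=N(1)+(\log2)\sum_{j\ge0}N(2^{-j})<\infty.
\]

The function $\widetilde N$ is concave and non-decreasing, tends to $0$ at $0$, and is constant on $[1,\infty)$. So $\widetilde N(a)=\int\min(a,s)\,d\nu(s)$, where $\nu=-\widetilde N''$ is a positive measure on $(0,1]$. Let $\psi$ be a solution on $(0,\infty)$ of
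\[
-\psi''(a)=2\int\frac{d\nu(s)}{a+a^2/s}.
\]
Since $\min(a,s)\le2as/(a+s)\le2\min(a,s)$, we have $\widetilde N(a)\le-a^2\psi''(a)\le2\widetilde N(a)$. In particular, $\int_0^1a|\psi''(a)|\,da<\infty$, so $\psi$ has a finite limit at $0$. Subtracting this limit gives a Bose function, whose measure is the image of $2\nu$ under $s\mapsto1/s$.
\end{proof}

\section{Characterizing the entropies that extend}
\label{sec:extend}

We start with entropies of sum form. An admissible function need not be a Bose function, or even be twice differentiable. However, it can be kept on the one-dimensional blocks while a Bose function is used on the others.

\begin{proposition}[Gluing a classical entropy to a Bose function]\label{prop:glue}
Let $\phi$ be admissible, and let $\psi$ be a Bose function such that $\psi-\phi$ is concave on $[0,1]$. Then $F^\phi$ has a continuous concave extension that agrees with $H^\psi$ on $\mM_n$ for every $n\ge2$.
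\end{proposition}

\begin{proof}
Set
\[
G_\mA(\rho):=\sum_{x:\,m_x=1}\phi(\rho_x)+\sum_{x:\,m_x>1}m_x\tr\psi(\rho_x/m_x).
\]
By Lemma~\ref{lem:normalize}, it suffices to show that $G_\mA-G_\mB\circ f^*$ is concave for each $f:\mB\to\mA$.

Let $\rho'$ be obtained from $\rho$ by setting its one-dimensional blocks to zero, and put $\sigma:=f^*\rho$ and $\tau:=f^*\rho'$. If $m_x=1$, the $x$ component of $f$ is a character of $\mB$. It is therefore the projection onto a one-dimensional block $y(x)$. It follows that
\[
\sigma_y=\tau_y\quad\text{if }n_y>1,\qquad\sigma_y=\tau_y+\sum_{x:\,y(x)=y}\rho_x\quad\text{if }n_y=1.
\]
Consequently,
\begin{align*}
G_\mA(\rho)-G_\mB(\sigma)={}&\big(\Psi_\mA(\rho')-\Psi_\mB(\tau)\big)+\sum_{y:\,n_y=1}(\psi-\phi)(\tau_y)\\
&+\sum_{y:\,n_y=1}\Big(\phi(\tau_y)+\sum_{x:\,y(x)=y}\phi(\rho_x)-\phi(\sigma_y)\Big).
\end{align*}
All arguments on the right depend linearly on $\rho$. The three terms are concave by Proposition~\ref{prop:bose}, by hypothesis, and by~\eqref{eq:merge}, respectively.
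\end{proof}

\begin{notation}[The maximal curvature of an admissible function]
For an admissible $\phi$ and $a>0$, define the following elements of $[0,\infty]$:
\[
N(a):=\sup\{s^2\kappa\phi(s):0<s\le a,\ s<1\},\qquad I(a):=\int_0^aN(s)\,\frac{ds}{s}.
\]
\end{notation}

For each integer $k\ge1$, the function $k\phi(s/k)-\phi(s)$ is concave by~\eqref{eq:merge}. So $\kappa\phi(s)\le k^{-1}\kappa\phi(s/k)$, and hence
\begin{equation}\label{eq:doubling}
N(ka)\le kN(a)\qquad\text{and}\qquad I(ka)\le kI(a).
\end{equation}
In particular, $I$ is either finite everywhere or infinite everywhere. In the first case, the monotone function $N$ is finite too.

\begin{theorem}[The least price of a bit]\label{thm:price}
Let $\phi$ be admissible.
\begin{enumerate}
\itemsep0pt
\item Every concave extension $H$ of $F^\phi$ satisfies $\beta_H(n)\ge\frac16nI(1/n)$ for all $n\ge3$.
\item If $I(1)<\infty$, then $F^\phi$ has a continuous concave extension $H$ with $\beta_H(n)\le4nI(1/n)$ for all $n\ge2$.
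\end{enumerate}
In particular, $F^\phi$ has a concave extension if and only if $I(1)<\infty$.
\end{theorem}

\begin{proof}
For item 1, put $k:=n-2$ and let $0<t\le1/k$. The distributions $p=(t,\dots,t,1-kt,0)$ and $q=e_n$ in $\Delta_n$ have disjoint supports, and
\[
F^\phi_{p,q}(\lambda)=k\phi(t\lambda)+\phi\big((1-kt)\lambda\big)+\phi(1-\lambda)-\phi(1).
\]
By Lemma~\ref{lem:lift} and the concavity of $\phi$, the function $h_n(\lambda)-k\phi(t\lambda)$ is concave. So $a^2\kappa h_n(a)\ge k(ta)^2\kappa\phi(ta)$ for every $a\in(0,1)$. Taking the supremum over $t$, separately for each $a$, gives
\[
a^2\kappa h_n(a)\ge kN(a/k).
\]
Now~\eqref{eq:green}, \eqref{eq:doubling}, and $n/3\le k\le n$ yield
\[
\beta_H(n)\ge k\int_0^{1/2}N(a/k)\,\frac{da}{a}=k\,I\Big(\frac1{2k}\Big)\ge\frac k2\,I\Big(\frac1k\Big)\ge\frac n6\,I\Big(\frac1n\Big).
\]
Since $\beta_H(3)$ is a real number, the existence of $H$ forces $I(1)<\infty$.

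For item 2, fix $a>0$. By~\eqref{eq:doubling}, $N(s)\le\lceil s/a\rceil N(a)\le(1+s/a)N(a)$ for all $s>0$. The right side is affine in $s$, so $\widetilde N(a)\le2N(a)$. Lemma~\ref{lem:majorant} therefore provides a Bose function $\psi$ with
\[
N(a)\le-a^2\psi''(a)\le4N(a)\qquad\text{for all }a>0.
\]
The first inequality gives $\kappa\phi\le-\psi''$ on $(0,1)$. Thus $\psi-\phi$ is concave on $[0,1]$, by item 2 of Lemma~\ref{lem:curvature} and continuity. Let $H$ be the extension from Proposition~\ref{prop:glue}. By~\eqref{eq:boseprice},
\[
\beta_H(n)\le n\int_0^{1/n}s\big(-\psi''(s)\big)\,ds\le4nI(1/n).\qedhere
\]
\end{proof}

\begin{example}[Entropies that extend]
\leavevmode
\begin{enumerate}
\itemsep0pt
\item For the Shannon entropy, $nI(1/n)=1$.
\item For the Tsallis entropy of order $0<q<1$, $nI(1/n)=n^{1-q}$. Here $a^q/(1-q)$ is itself a Bose function, with $d\mu(t)=q\pi^{-1}\sin(\pi q)\,t^{-q}\,dt$. So an explicit extension whose price has the optimal order in $n$ is
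\[
H_\mA(\rho)=\frac1{1-q}\sum_xm_x^{1-q}\big(\tr\rho_x^q-\tr\rho_x\big).
\]
\item Taking $b(a)=(1+\log(1/a))^r$ with $r>0$ in~\eqref{eq:phib} gives a least price of order $(\log n)^r$.
\item Every admissible $\phi$ with $|\phi(a)|=O(a^\delta)$ for some $\delta>0$ has $I(1)<\infty$. Indeed, \eqref{eq:merge} shows that $\phi(\,\cdot\,)-\phi(\,\cdot+s)$ is concave for $s>0$, so $\kappa\phi$ is non-increasing. Item 3 of Lemma~\ref{lem:curvature}, rescaled to $[0,a]$, then gives $\frac14a^2\kappa\phi(a)\le2\phi(a/2)-\phi(a)$. Hence $N(a)=O(a^\delta)$.
\end{enumerate}
\end{example}

\begin{example}[A continuous entropy with no extension]\label{ex:noextension}
Let $s_j:=\exp(-4^j)$ and
\[
b:=\sum_{j\ge1}\frac{2^{-j}}{s_j}\,\mathbf 1_{(0,s_j)}.
\]
This function is non-increasing and has integral $1$. So~\eqref{eq:phib} defines an admissible $\phi$, and $F^\phi$ is a continuous classical concave functor. Letting $s$ increase to $s_j$ in $s^2\kappa\phi(s)=sb(s)$ shows that $N(a)\ge2^{-j}$ for all $a\ge s_j$. Hence
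\[
I(1)\ge2^{-j}\log(1/s_j)=2^j\qquad\text{for every }j.
\]
Thus $F^\phi$ has no concave extension. By the proof of Theorem~\ref{thm:price}, the obstruction already occurs on $\mM_3$.
\end{example}

We now drop the sum form, as well as continuity.

\begin{definition}[The maximal curvature of a classical functor]
For a classical concave functor $F$ and $0<a<1$, the \define{maximal curvature} of $F$ in dimension $n$ is
\[
\Gamma_n(a):=\sup_{p,q\in\Delta_n}\kappa F_{p,q}(a)\in[0,\infty].
\]
\end{definition}

Exchanging $p$ and $q$ reflects $F_{p,q}$ about $\frac12$. Replacing $p$ by $tp+(1-t)q$, with $0<t\le1$, turns $F_{p,q}(\lambda)$ into $F_{p,q}(t\lambda)$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_n(a)=\Gamma_n(1-a),\qquad\text{and}\qquad a^2\Gamma_n(a)\text{ is non-decreasing on }(0,1).
\end{equation}

\begin{lemma}[Domination on an open simplex]\label{lem:dominate}
If $\int_0^{1/2}a\Gamma_n(a)\,da<\infty$, there is a Bose function $\gamma_n$ such that $F^{\gamma_n}-F$ is concave on $\Delta_n^\circ$.
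\end{lemma}

\begin{proof}
We may assume $n\ge2$. The hypothesis and~\eqref{eq:Gamma} show that $\Gamma_n$ is finite on $(0,\frac12)$, then on $(\frac12,1)$, and then at $\frac12$. Put $N_n(a):=a^2\Gamma_n(a)$ for $a\le\frac12$, and $N_n(a):=N_n(\frac12)$ for $a>\frac12$. By Lemma~\ref{lem:majorant}, there is a Bose function $\gamma_n$ with $-a^2\gamma_n''(a)\ge nN_n(a)$.

Fix $r\in\Delta_n^\circ$. For $v\in\R^n$ with $\sum_iv_i=0$, let $Q(v)$ be the curvature of $\lambda\mapsto F(r+\lambda v)$ at $0$. Then $Q(cv)=c^2Q(v)$ for real $c\ne0$. For each $i$, write $r=r_ie_i+(1-r_i)q$ with $q\in\Delta_n$. Since $e_i-r=(1-r_i)(e_i-q)$,
\[
Q(e_i-r)\le(1-r_i)^2\,\Gamma_n(r_i)\le N_n(r_i)/r_i^2.
\]
The last step is immediate for $r_i\le\frac12$. For $r_i>\frac12$, it holds because the middle term equals $N_n(1-r_i)$.

A general $v$ is the average of the $n$ vectors $nv_i(e_i-r)$. Since $F$ is concave, $2F(r)-F(r+v)-F(r-v)$ is convex in $v$ near $0$. Hence
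\[
Q(v)\le\frac1n\sum_iQ\big(nv_i(e_i-r)\big)\le n\sum_i\frac{N_n(r_i)}{r_i^2}\,v_i^2\le-\sum_i\gamma_n''(r_i)\,v_i^2.
\]
The concave function $F$ is continuous on $\Delta_n^\circ$, so item 2 of Lemma~\ref{lem:curvature} applies on every open segment there.
\end{proof}

The function $\gamma_n$ may grow with $n$, so a single Bose function need not serve all dimensions. We will let it depend on the blocks that a state occupies. This creates jumps at the boundaries of faces, which we control by adding a multiple of the rank.

\begin{theorem}[The entropies that extend]\label{thm:general}
Let $F$ be a classical concave functor. Every concave extension $H$ of $F$ satisfies
\[
\beta_H(2n)\ge\int_0^{1/2}a\,\Gamma_n(a)\,da\qquad\text{for all }n.
\]
Conversely, if all these integrals are finite, then $F$ has a concave extension, not necessarily continuous.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lift} gives $\Gamma_n\le\kappa h_{2n}$, so the inequality follows from~\eqref{eq:green}.

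For the converse, take $\gamma_n$ from Lemma~\ref{lem:dominate} and put $\psi_d:=\gamma_1+\dots+\gamma_d$. For $d'\le d$, the difference $\psi_d-\psi_{d'}$ is a Bose function, and $F^{\psi_d}-F$ is concave on $\Delta_{d'}^\circ$.

\smallskip\noindent\emph{The construction.}
Call a block $x$ \emph{active} for a state $\rho$ if $\rho_x\ne0$. Let $d(\rho)$ be the sum of $m_x^2$ over the active blocks. Call $\rho$ \emph{classical} if all its active blocks are one-dimensional, and in that case let $F(\rho)$ be the value of $F$ on the list of non-zero $\rho_x$. Define $G$ on the states of all algebras, by recursion on $d=d(\rho)$, as
\[
G(\rho):=\begin{cases}F(\rho)&\text{if $\rho$ is classical},\\ H^{\psi_d}_\mA(\rho)+K_d\rank\rho&\text{otherwise},\end{cases}
\qquad K_d:=2\sup\{G(\sigma):d(\sigma)<d\}.
\]
States with $d=1$ are classical, so $K_d$ is needed only for $d>1$. The function $G$ is non-negative. It depends only on the restriction of $\rho$ to its active blocks, up to $*$-isomorphism. Each $K_d$ is finite, because there are finitely many isomorphism classes of algebras of dimension less than $d$, and by induction $G$ is bounded on each of them.

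On a pure state in a block $\mM_m$, the value of $G$ is $0$ if $m=1$ and $K_{m^2}$ otherwise. So Lemma~\ref{lem:normalize} will give an extension of $F$ once we show that $G-G\circ f^*$ is concave for every $f:\mB\to\mA$.

\smallskip\noindent\emph{Reduction to a drop in dimension.}
Let $(\rho_\lambda)_{0\le\lambda\le1}$ be an affinely parametrized maximal segment in $\mS(\mA)$. Put
\[
\sigma_\lambda:=f^*\rho_\lambda,\qquad g(\lambda):=G(\rho_\lambda)-G(\sigma_\lambda).
\]
We must show that $g$ is concave. For $0<\lambda<1$, the supports of $\rho_\lambda$ and $\sigma_\lambda$ are independent of $\lambda$ and contain the supports at the endpoints. Both $\rho_0$ and $\rho_1$ have strictly smaller rank than $\rho_{1/2}$, since otherwise the segment could be prolonged. Let $\mA'$ and $\mB'$ be the sums of the active blocks of $\rho_{1/2}$ and $\sigma_{1/2}$, and let $d$ and $d'$ be their dimensions.

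If $\mA'$ is commutative, then $\sigma_\lambda$ is the pushforward of $\rho_\lambda$ under the map $x\mapsto y(x)$ from the proof of Proposition~\ref{prop:glue}. In this case $g$ is concave because $F$ is a classical concave functor. Assume from now on that $\mA'$ is not commutative.

The map $f':\mB'\to\mA'$ given by $Y\mapsto f(Y)1_{\mA'}$ is a $*$-homomorphism that need not be unital. It is injective, since a block in its kernel could not be active for $\sigma_{1/2}$. So $d'\le d$. If $d'=d$, then $f'$ is an isomorphism that pulls $\rho_\lambda$ back to $\sigma_\lambda$ for every $\lambda\in[0,1]$, and $g=0$. We are left with the case $d'<d$.

\smallskip\noindent\emph{The interior of the segment.}
For $0<\lambda<1$,
\[
g(\lambda)=H_f^{\psi_d}(\rho_\lambda)+\Big(H_\mB^{\psi_d}(\sigma_\lambda)-G(\sigma_\lambda)\Big)+K_d\rank\rho_{1/2}.
\]
The first term is concave by Example~\ref{ex:Hpsi}. If $\mB'$ is commutative, the second term is $F^{\psi_d}-F$ evaluated along a segment in $\Delta_{d'}^\circ$. Otherwise, it equals $H_\mB^{\psi_d-\psi_{d'}}(\sigma_\lambda)$ minus a constant. It is concave in both cases, so $g$ is concave on $(0,1)$.

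\smallskip\noindent\emph{The endpoints.}
It remains to check that $g(0)\le g(0+)$, the other endpoint being symmetric. Since $d'<d$, every $G(\sigma_\lambda)$ lies in $[0,K_d/2]$. It therefore suffices to prove that
\[
\lim_{\lambda\downarrow0}G(\rho_\lambda)-G(\rho_0)\ge K_d/2.
\]
If $d(\rho_0)=d$, then $\rho_0$ has the same active blocks as $\rho_{1/2}$. By continuity of $H^{\psi_d}$, the left side then equals $K_d(\rank\rho_{1/2}-\rank\rho_0)\ge K_d$. If $d(\rho_0)<d$, then $G(\rho_0)\le K_d/2$, while $G(\rho_\lambda)\ge K_d$ for $0<\lambda<1$. The inequality holds in both cases.
\end{proof}

\begin{remark}[Sharpness and what is left open]
For the Shannon entropy, two distinct vertices give $\Gamma_n(a)\ge1/(a(1-a))$ when $n\ge2$. Theorem~\ref{thm:general} then yields $\beta_H(2n)\ge\log2$, and the von~Neumann entropy attains this bound. We have not tried to optimize the factor $24$ between the two bounds in Theorem~\ref{thm:price}. Outside the sum form, we have determined neither the least price nor when a continuous extension exists. Extensions are never unique: Proposition~\ref{prop:glue} with $\phi=0$ gives non-zero concave functors with vanishing classical part, and these can be added to any extension.
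\end{remark}

\begin{remark}[A comparison with earlier work]
Parzygnat observed that a continuous functor that is affine for external direct sums is not determined by its classical part~\cite[Section~3]{Pa20}. That observation concerns the uniqueness of extensions, whereas our theorems concern their existence and size under~\eqref{eq:concave}. Nakahira removed orthogonal affinity in a different way, by admitting all channels as morphisms and assuming external affinity together with a sign condition on channels that preserve purity~\cite{Na23}.

The closest result on concavity as an axiom is Hansen's~\cite{Ha16}. Proposition~\ref{prop:rigid} reaches the same conclusion for concave functors of constant price, without a trace formula. Hansen also showed that $\tr\log\rho+\tr\log\sigma-\tr\log(\rho+\sigma)$ is concave, using the superadditivity of the inverse Hessian $Z\mapsto\rho Z\rho$. The last term of our operator $T_\rho$ is a weighted version of that map. The treatment of its first two terms follows the usual proof of monotonicity for quantum Fisher metrics, as in Lesniewski and Ruskai~\cite{LeRu99}. For $\psi(a)=-a\log a$, the quantity $\Psi_\mA$ is the adjusted von~Neumann entropy considered by Kornell~\cite{Ko25}.

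Dimension-dependent inequalities for partial traces are known for the matrix entropies of Chen and Tropp~\cite{ChTr14}. Pitrik and Virosztek derived them for the Tsallis entropies of order $1<q\le2$~\cite{PiVi15}. Those entropies violate~\eqref{eq:merge}, so they are not classical parts of concave functors. Lewin and Sabin proved that the Bregman divergence of a convex function is monotone under all maps $\rho\mapsto V\rho V^*$ with $\|V\|\le1$ exactly when the derivative of that function is operator monotone~\cite{LeSa14}. Their class includes the negative of the Bose--Einstein entropy. Their maps have a single Kraus operator, whereas Proposition~\ref{prop:bose} has to handle partial traces and sums of blocks.
\end{remark}

\end{document}
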